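\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{counterexample}[theorem]{Counterexample}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}_d}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ev}[1]{\langle #1\rangle}

\title{Rank-one Factored Gradient Descent beyond a Unique Maximizer:\\ Exponentially Many Ties and a Globally Benign Loss\\ for Low-Weight Pauli Tomography}
\author{Claude}
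\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider recovering a pure state of $2N$ qubits from Pauli measurements of weight at most $N$, for which restricted isometry fails. Kajisa showed that the max-sliced total-variation loss has no spurious local minimum at which a single setting attains the maximum, and left ties open. We prove that, for large $N$ and all but an exponentially small fraction of truths, a spurious local minimum needs more than $2^{N/3}/N$ tied settings. For every truth it needs at least three. Some restriction is necessary, since for each $N\ge2$ an open set of truths has spurious local minima. Finally, for typical truths we remove the restriction altogether by changing the loss. An explicit weighted least-squares loss on the same measurements has no stationary points other than the truth and strict saddles, and this persists under noise.
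\end{abstract}

\section{Introduction}

Rank-one matrix recovery asks for $M_\star=u_\star u_\star^\dagger$ given finitely many numbers $\tr(A_iM_\star)$. Factored gradient descent (FGD) looks for the factor directly, by decreasing a loss over the unit sphere $\Sph\subset\C^d$. It can be trapped at a \emph{spurious} local minimum, one with positive loss although the data are exact. The usual guarantees against this assume a restricted isometry property (RIP) \cite{GJZ,ZSL}.

In quantum state tomography on $n=2N$ qubits, experiments favour Pauli observables of low weight. Kajisa \cite{K} takes those of weight at most $N$, observes that they violate RIP, and proposes the loss
\[
L(u)=\max_\tau\|p^\tau(u)-q^\tau\|_1 .
\]
Here $\tau$ runs over the measurement settings, or slices, and $p^\tau(u)$ and $q^\tau$ are the predicted and observed outcome distributions. By the main theorem of that paper \cite[Theorem 3.5]{K}, a point with $L(u)>0$ is not a local minimum, \emph{provided that exactly one slice attains the maximum}. Ties are left open there. They are the essential difficulty, because only at a tie do noncommuting measurements compete. They also produce real traps.

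\begin{counterexample}[Traps for an open set of truths]\label{cex}
For every $N\ge2$ there is a nonempty open set of truths $u_\star$ for which $L$, with exact data, has a spurious local minimum $u$ with $|\ev{u,u_\star}|^2<1/4$. The same holds for any nonnegative loss that is continuous in $(u,u_\star)$ and vanishes exactly when all Pauli expectations of weight at most $N$ agree.
\end{counterexample}

So no such loss has a benign landscape for almost every truth. One can still ask for all truths outside a set of exponentially small measure, and this is what we obtain.

\begin{theorem}[Main theorem, informal]
With exact data, every spurious local minimum of $L$ has at least three maximizing slices. For large $N$ and all truths outside a set of Haar measure $e^{-cN}$:
\begin{enumerate}
\item[(i)] every spurious local minimum of $L$ has more than $2^{N/3}/N$ maximizing slices;
\item[(ii)] an explicit weighted least-squares loss on the same data has no spurious local minimum anywhere on $\Sph$, and each of its stationary points other than the truth is a strict saddle.
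\end{enumerate}
\end{theorem}

Part (i) raises the number of maximizing slices allowed in \cite{K} from one to exponentially many. Part (ii) is a global guarantee for rank-one FGD without RIP. Its coefficients depend only on the Pauli weight, and it involves no regularizer or overparametrization.

\begin{remark}[Related work: landscapes without RIP]
Benign landscapes without RIP are known for matrix completion \cite{GJZ} and Gaussian phase retrieval \cite{SQW}. The closest general results are McRae's \cite{M1,M2}. They assume a lower isometry bound for the errors $uu^\dagger-M_\star$, together with an upper bound at the truth or on its tangent space, and are applied to independent random rank-one measurements. Our Proposition~\ref{prop:det} also tests the measurements at the truth, but it derives the lower bound from a positivity property of the coefficients. Our measurements are deterministic, and only the truth is random.
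\end{remark}

\begin{remark}[Related work: identifiability and tools]
Zhang, Shi and Zhang \cite{ZSZ} proved that the present data identify almost every pure state among pure states, which concerns global minima only. Several of our tools are borrowed. The proof of Theorem~\ref{thm:two} uses Uhlmann's description of purifications \cite{U}. Lemma~\ref{lem:mult} is a second-order condition of Arutyunov's type \cite{A}. Lemma~\ref{lem:chaos} follows the method of iterating the matrix Khintchine inequality \cite{HP,BLNH}. The Pauli Fourier transform and its spin-flipped version are those of quantum weight and shadow enumerators \cite{SL,R}.
\end{remark}

\section{Preliminaries}

\subsection{Tomography on $2N$ qubits}

Put $n=2N$, $d=2^n$ and $m=2^N=\sqrt d$. Let $\Q$ be the set of the $d^2$ Pauli strings, and let $w(P)$ be the number of nonidentity factors of $P$. We write $\ev{X}_u=u^\dagger Xu$, $\ev{X}_\star=\ev{X}_{u_\star}$ and $y_P=\ev{P}_\star$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. The great circle through $u$ in a unit tangent direction $v$ is $\gamma_v(t)=\cos t\,u+\sin t\,v$.

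A \emph{slice} $\tau=(S,b)$ consists of a set $S$ of $N$ sites and an axis $b_i\in\{x,y,z\}$ for each $i\in S$. Let $\Pi^\tau_k$, $k\in\{0,1\}^S$, be the joint eigenprojectors of the $\sigma_i^{b_i}$. Let $\Q_\tau$ be the set of the $m$ products of these Pauli matrices, including $I$. The two families have the same real span. For a set $\T$ of slices put $\Q_\T=\bigcup_{\tau\in\T}\Q_\tau$.

The next result is needed only for Counterexample~\ref{cex}.

\begin{proposition}[{\cite[Theorem 1]{ZSZ}}]\label{prop:udp}
For $N\ge2$, almost every pure state of $2N$ qubits is the only pure state with its $N$-body marginals.
\end{proposition}

\subsection{Two loss functions}

\begin{definition}[Max-sliced loss \cite{K}]
Let $p^\tau_k(u)=\ev{\Pi^\tau_k}_u$. Given probability vectors $q^\tau$, set
\[
\ell_\tau(u)=\|p^\tau(u)-q^\tau\|_1,\qquad L(u)=\max_\tau\ell_\tau(u),\qquad \T(u)=\{\tau:\ell_\tau(u)=L(u)\}.
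\]
The data are \emph{exact} if $q^\tau=p^\tau(u_\star)$ for all $\tau$.
\end{definition}

\begin{definition}[Gram loss]
Let $\nu_j$ be the uniform distribution on the $W_j=\binom nj3^j$ strings of weight $j$, and let $r=\lfloor N/2\rfloor$. Let $\mu$ be the law of $P_1P_2$, taken up to phase, where $P_1,P_2$ are independent with law $\nu_r$. Given measured values $y_P+\xi_P$ with real errors $\xi_P$, set
\[
f(u)=d\sum_P\mu(P)\bigl(\ev{P}_u-y_P-\xi_P\bigr)^2,\qquad \Xi=d\sum_P\mu(P)\,\xi_P\,P .
\]
\end{definition}

The coefficient $\mu(P)$ depends only on $w(P)$ and vanishes for $w(P)>N$. Thus $f$ needs no further measurements, and RIP fails for it by \cite[Counterexample 1.1]{K}. When $\xi=0$, $f$ is a multiple of the squared Frobenius distance between the Gram matrices of $(Pu)_{w(P)=r}$ and $(Pu_\star)_{w(P)=r}$.

\section{Main results and sketch of their proofs}

The first statement involves no randomness.

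\begin{theorem}[Two maximizing slices]\label{thm:two}
Let $L(u)>0$ and $|\T(u)|\le2$. Suppose that some $u'\in\Sph$ has $p^\tau(u')=q^\tau$ for all $\tau\in\T(u)$; this is automatic if the data are exact or if $|\T(u)|=1$. Then there is an explicit continuous path $u_h\in\Sph$ with $u_0=u$ and $L(u_h)=(1-h)L(u)$ for all small $h\ge0$.
\end{theorem}

In the next two theorems $c>0$ and $N_0$ are absolute constants and $N\ge N_0$. The word \emph{typical} refers to one set of truths, of Haar measure at least $1-e^{-cN}$, specified in Lemma~\ref{lem:typ}.

\begin{theorem}[Landscape theorem with ties]\label{thm:ties}
For a typical truth and exact data, no point $u$ with $L(u)>0$ and
\[
|\T(u)|\le\kappa:=2^{N/3}/N
\]
is a local minimum of $L$.
\end{theorem}

\begin{theorem}[Global landscape theorem]\label{thm:global}
For a typical truth the following holds for all errors $\xi$. Let $u$ be a stationary point of $f$ on $\Sph$ with $\|uu^\dagger-M_\star\|_1>160\|\Xi\|$. Let $v$ be a unit vector in $\operatorname{span}_\C\{u,u_\star\}$ with $\ev{u,v}=0$. Then
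\[
\min\bigl\{(f\circ\gamma_v)''(0),\ (f\circ\gamma_{\mathrm iv})''(0)\bigr\}\le-\tfrac15 .
\]
\end{theorem}

Taking $\xi=0$, and noting that $L(u)=0$ implies $f(u)=0$, gives the following.

\begin{corollary}
For a typical truth and exact data, the second-order stationary points of $f$ are exactly the vectors $e^{\mathrm i\varphi}u_\star$. These are also the only zeros of $L$.
\end{corollary}

\subsection{Sketch of the proof of Theorem~\ref{thm:ties}}

Full proofs are in Appendix~\ref{app}. Suppose that $u$ is a spurious local minimum with few ties, and let $\theta=1-|\ev{u,u_\star}|^2$.

\emph{Step 1: a multiplier.} Local minimality yields an observable $H$ in the span of the maximizing slices with $\ev{H}_\star=-L(u)$. It is nonnegative on the orthogonal complement of a small real subspace $U$ containing the vectors $Pu$, $P\in\Q_{\T(u)}$.

\emph{Step 2: the negative part is large.} On a few slices, a typical truth looks like a nearly maximally mixed state. Hence the negative part of $H$ carries at least a quarter of its trace norm, and $U$ must capture that much.

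\emph{Step 3: the subspace captures little.} The vectors $Pu_\star$ capture almost none of $H$, and $U$ is close to their span when $\theta$ is small. This gives $\theta\gtrsim\kappa^{-2}$ and $L(u)\lesssim\kappa\theta/m$.

\emph{Step 4: contradiction.} A spectral estimate shows that so small a loss forces $\theta\ll\kappa^{-2}$.

\subsection{Sketch of the proof of Theorem~\ref{thm:global}}

The pure states in the plane of $u$ and $u_\star$ form a Bloch sphere, on which $f$ is a quadratic function. Because $\mu$ is a convolution square, its Fourier transform is nonnegative. The terms of the quadratic form that we cannot estimate then have a favourable sign. What remains is the condition $A\succ2B$ on $u_\star^\perp$, where
\begin{equation}\label{eq:AB}
A=d\sum_P\mu(P)\,PM_\star P,\qquad B=d\sum_P\mu(P)\,y_P\,P .
\end{equation}
For a typical truth, $A$ is close to $I$ and $B$ is at most $4/9+o(1)$ on $u_\star^\perp$. The condition holds because $8/9<1$.

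\section{Discussion}

The tie set of \cite{K} does contain spurious local minima, but for typical truths they can occur only where exponentially many slices tie. We do not know whether $L$ has any for typical truths, and we do not claim that the exponent $1/3$ is optimal. Theorem~\ref{thm:global} shows that a benign landscape is available from these measurements in either case. Theorems~\ref{thm:ties} and~\ref{thm:global} are asymptotic and say nothing about the four-qubit experiments in \cite{K}. Theorem~\ref{thm:two}, Counterexample~\ref{cex} and the criterion of Proposition~\ref{prop:det} hold for every $N\ge2$.

\appendix
\section{Proofs of the landscape theorems}\label{app}

The letters $C,c$ denote positive absolute constants. Each $o(1)$ is bounded by a deterministic sequence tending to zero as $N\to\infty$, and $N$ is taken large in all probabilistic statements.

\subsection{Preliminaries}

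For $P,E\in\Q$ define $\chi(P,E)=\pm1$ by $PE=\chi(P,E)EP$. In the argument of a function on $\Q$, products are taken up to phase. The matrix $\chi$ is symmetric, is multiplicative in each argument, and has square $d^2I$. For $a:\Q\to\R$ put $\hat a(E)=\sum_P\chi(E,P)a(P)$. Then
\[
\hat{\hat a}=d^2a,\qquad\|\hat a\|_2=d\|a\|_2,\qquad\hat\mu=\hat\nu_r^{\,2}\ge0 .
\]
Testing on Pauli strings shows that, for every matrix $X$,
\begin{equation}\label{eq:F}
\sum_E\hat a(E)\,EXE=d\sum_Pa(P)\tr(PX)\,P .
\end{equation}
Let $\eps(P)=(-1)^{w(P)}$. One checks site by site that $\eps(PE)=\eps(P)\eps(E)\chi(P,E)$ and $\hat\eps=(-2)^n\eps=d\eps$. Therefore
\begin{equation}\label{eq:shadow}
\widehat{\eps\hat a}(E)=d\sum_Pa(P)\eps(PE)=d\,\eps(E)\,\widehat{\eps a}(E).
\end{equation}
Let $r'$ be the largest odd integer not exceeding $2N/3$, and let $\B=\{E:w(E)\le n/100\}$. Stirling's formula gives, for large $N$,
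\begin{equation}\label{eq:count}
d/W_r\le m^{-0.4},\qquad d/W_{r'}\le m^{-0.89},\qquad\tbinom N{r'}\ge m^{0.9},\qquad|\B|\le m^{0.2}.
\end{equation}

\begin{lemma}\label{lem:kraw}
Uniformly in $E$, we have $\hat\nu_r(E)=(2/3)^{w(E)}+o(1)$ and $\hat\nu_{r'}(E)=(5/9)^{w(E)}+o(1)$. Outside $\B$, both have modulus at most $e^{-cn}$.
\end{lemma}

\begin{proof}
Let $j\in\{r,r'\}$, so that $j/n\to\alpha\in\{1/4,1/3\}$. Averaging over the letters of a string gives $\hat\nu_j(E)=\E(-1/3)^J$. Here $J$ is the size of the intersection of a fixed $j$-set with a uniformly random $w(E)$-set. By Maclaurin's inequality, $\E3^{-J}\le(1-2j/(3n))^{w(E)}$, which proves the second claim. For fixed $w(E)$, the law of $J$ tends to $\mathrm{Bin}(w(E),\alpha)$, so $\hat\nu_j(E)\to(1-4\alpha/3)^{w(E)}$. The geometric bound makes this convergence uniform.
\end{proof}

\begin{lemma}\label{lem:chaos}
Let $u_\star$ be Haar distributed. For $a:\Q\to\R$ put
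\[
T_a=\sum_Ea(E)\,E(M_\star-I/d)E,\qquad
\varrho(a)=\max\Bigl\{\|a\|_\infty,\ \frac{\|a\|_2}{\sqrt d},\ \frac{\|\widehat{\eps a}\|_\infty}{d}\Bigr\}.
\]
For $p\ge n$ we have $(\E\|T_a\|^p)^{1/p}\le Cp\varrho(a)$, and $\|T_a\|\le Cp\varrho(a)$ with probability at least $1-e^{-p}$. If $\mathcal J\subset\Q\setminus\{I\}$ and $|\mathcal J|\le d$, then with probability at least $1-e^{-p}$,
\begin{equation}\label{eq:set}
\Bigl\|\sum_{P\in\mathcal J}y_PP\Bigr\|\le Cp\sqrt{|\mathcal J|/d}.
\end{equation}
\end{lemma}

\begin{proof}
We use \cite[Theorem 1.5]{T}. For fixed $d_1\times d_2$ matrices $X_i$ and independent real standard Gaussians $g_i$, it states that
\[
\mathbb P\Bigl(\bigl\|\textstyle\sum_ig_iX_i\bigr\|\ge t\Bigr)\le(d_1+d_2)e^{-t^2/(2V^2)},
\]
where $V$ is the larger of the norms of the block row and the block column formed by the $X_i$. For $p\ge n$ and $d_1,d_2\le d^2$, the $L^p$ norm of $\|\sum_ig_iX_i\|$ is thus at most $C\sqrt p\,V$. Splitting real and imaginary parts extends this to complex Gaussians.

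Let $\Phi(X)=\sum_Ea(E)EXE$. Take independent standard complex Gaussian vectors $g,g'$ and set $u_\star=g/\|g\|$. Then $\E[gg^\dagger-g'g'^\dagger\mid u_\star]=dM_\star-I$. The vectors $h=(g+g')/\sqrt2$ and $h'=(g-g')/\sqrt2$ are independent standard Gaussians, and $gg^\dagger-g'g'^\dagger=hh'^\dagger+h'h^\dagger$. By Jensen's inequality,
\[
d\,(\E\|T_a\|^p)^{1/p}\le2\Bigl(\E\bigl\|\textstyle\sum_{i,j}h_i\overline{h'_j}\,X_{ij}\bigr\|^p\Bigr)^{1/p},\qquad X_{ij}=\Phi(e_ie_j^\dagger).
\]
Apply the Gaussian bound first in $h$ and then in $h'$. The right side is at most $Cp$ times the largest norm of the following four block matrices.
\begin{itemize}
\item The row and the column of all the $X_{ij}$ have norm $\sqrt d\,\|a\|_2$. Indeed $X_{ij}^\dagger=X_{ji}$ and
\[
\sum_{i,j}X_{ij}X_{ij}^\dagger=\sum_{E,E'}a(E)a(E')\tr(EE')EE'=d\|a\|_2^2I .
\]
\item The matrix $\sum_{i,j}e_ie_j^\dagger\otimes X_{ij}$ equals $\sum_Ea(E)\phi_E\phi_E^\dagger$, where the vectors $\phi_E=\sum_ie_i\otimes Ee_i$ are orthogonal with squared norm $d$. Its norm is $d\|a\|_\infty$.
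\item The matrix $\sum_{i,j}e_je_i^\dagger\otimes X_{ij}$ equals $\sum_Ea(E)E\otimes E$ times the swap. Let $\Omega$ be the product of $n$ singlets. On the orthonormal basis $(I\otimes P)\Omega$, the operator $E\otimes E$ has eigenvalues $\eps(E)\chi(E,P)$. So the norm is $\|\widehat{\eps a}\|_\infty$.
\end{itemize}
This proves the moment bound, and Markov's inequality gives the tail bound. For \eqref{eq:set} take $a=\widehat{1_{\mathcal J}}/d$. Then $T_a=\sum_{P\in\mathcal J}y_PP$ by \eqref{eq:F}, and $\varrho(a)\le\max\{|\mathcal J|/d,\sqrt{|\mathcal J|/d}\}$ by \eqref{eq:shadow}.
\end{proof}

\subsection{Typical truths}

\begin{lemma}\label{lem:typ}
With probability at least $1-e^{-cN}$, a Haar distributed $u_\star$ has all of the following properties. In (b) and (c), $\T$ ranges over all nonempty sets of at most $\kappa$ slices.
\begin{enumerate}
\item[(a)] $|y_P|\le Cn/m$ for every $P\ne I$.
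\item[(b)] $\|\sum_{P\in\Q_\T\setminus\{I\}}y_PP\|\le1/2$.
\item[(c)] $\|\sum_{P\in\Q_\T}PM_\star P\|\le Cn$.
\item[(d)] $\|A-I\|=o(1)$ and $\|B-M_\star\|\le4/9+o(1)$.
\item[(e)] With exact data, $1-|\ev{u,u_\star}|^2\le8m^{0.6}L(u)+64m^{-0.8}$ for every $u\in\Sph$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply \eqref{eq:set} to each singleton with $p=2n$ and take a union bound.

(b) There are at most $4^n$ slices, hence at most $4^{n\kappa}$ sets $\T$, and $|\Q_\T|\le\kappa m$. Apply \eqref{eq:set} with $p=2n\kappa$ and take a union bound. The norm is at most $Cn\kappa^{3/2}m^{-1/2}=O(N^{-1/2})$.

(c) Fix $\T$ and put $s=|\Q_\T|\le d$. Let $\phi(x)$ be the operator norm of the matrix with columns $Px$, $P\in\Q_\T$. It is $\sqrt s$-Lipschitz, and $\phi(u_\star)^2$ is the norm in (c). Since $\varrho(1_{\Q_\T})\le1$, Lemma~\ref{lem:chaos} gives $\E\phi(u_\star)\le C\sqrt n$. By L\'evy's concentration inequality on the sphere, $\phi(u_\star)$ exceeds its mean by more than $1$ with probability at most $2e^{-cd/s}\le2e^{-cm^{2/3}}$. This allows a union bound over the at most $4^{n\kappa}=16^{m^{1/3}}$ sets $\T$.

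(d) We have $\|\mu\|_2^2\le\|\mu\|_\infty\le1/W_r$. Moreover $\widehat{\eps\mu}(E)$ is the quadratic form of $\chi$ at the vector $(\nu_r(P)\eps(P)\chi(P,E))_P$, so $\|\widehat{\eps\mu}\|_\infty\le d/W_r$. Thus $\varrho(d\mu)\le m^{-0.2}$. As $A-I=T_{d\mu}$, Lemma~\ref{lem:chaos} with $p=n$ gives the first claim.

By \eqref{eq:F}, $B=\sum_E\hat\mu(E)EM_\star E$. The term $E=I$ is $M_\star$. By (a), the Gram matrix of $(Eu_\star)_{E\in\B}$ has norm at most $1+Cn|\B|/m$, so
\begin{equation}\label{eq:low}
\Bigl\|\sum_{E\in\B}EM_\star E\Bigr\|\le1+o(1).
\end{equation}
By Lemma~\ref{lem:kraw}, the terms with $E\in\B\setminus\{I\}$ therefore contribute at most $4/9+o(1)$ in norm. The remaining terms sum to $T_a+d^{-1}\sum_Ea(E)\,I$ with $a=\hat\mu1_{\B^c}$. Here $0\le\sum_Ea(E)\le d^2\mu(I)=d^2/W_r$. Using \eqref{eq:shadow} for the last bound, we also have
\[
\|a\|_\infty\le e^{-cn},\qquad\|a\|_2\le d/\sqrt{W_r},\qquad\|\widehat{\eps a}\|_\infty\le d^2/W_r+|\B| .
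\]
So $\varrho(a)\le e^{-cn}$, and by Lemma~\ref{lem:chaos} these terms contribute $o(1)$ with probability at least $1-e^{-n}$.

(e) Write $\nu=\nu_{r'}$ and $Y=d\sum_P\nu(P)y_PP=\sum_E\hat\nu(E)EM_\star E$. This is a matrix of the kind used for spectral initialization. We establish three facts about it.

First, $L$ controls the expectation of $Y$. Let $Y_\tau$ be the sum of $y_PP$ over the $\binom N{r'}$ strings of weight $r'$ in $\Q_\tau$. By symmetry, $Y$ is $d/\binom N{r'}$ times the average of the $Y_\tau$. Each $Y_\tau$ is a combination of the $\Pi^\tau_k$, so $|\ev{Y_\tau}_u-\ev{Y_\tau}_\star|\le\|Y_\tau\|\,\ell_\tau(u)$. Applying \eqref{eq:set} to every $\tau$ with $p=2n$ gives, for all $u$,
\begin{equation}\label{eq:Y1}
|\ev{Y}_u-\ev{Y}_\star|\le Cnm\tbinom N{r'}^{-1/2}L(u)\le m^{0.6}L(u).
\end{equation}

Second, $u_\star$ is almost an eigenvector of $Y$. For $P\ne I$ we have $\E y_P^2=1/(d+1)$. The operator $\E M_\star^{\otimes3}$ is the sum of the six permutation operators divided by $d(d+1)(d+2)$. For distinct nonidentity $P,P'$, the matrices $P,P',PP'$ are traceless, so only the two $3$-cycles contribute:
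\[
\E\bigl[y_Py_{P'}\ev{PP'}_\star\bigr]=\frac{1+\chi(P,P')}{(d+1)(d+2)} .
\]
Hence $\E\|Yu_\star\|^2\le d\|\nu\|_2^2+1+\nu^\top\chi\nu\le1+2d/W_{r'}$, while $\E\ev{Y}_\star=d/(d+1)$. It follows that $\E\|Yu_\star-u_\star\|^2\le2d/W_{r'}+2/d$. By \eqref{eq:count} and Markov's inequality, with probability at least $1-e^{-cN}$,
\begin{equation}\label{eq:Y2}
\|Yu_\star-u_\star\|\le m^{-0.4}.
\end{equation}

Third, $Y$ has a spectral gap. The spin flip $\widetilde M=(\sigma^y)^{\otimes n}\overline{M_\star}(\sigma^y)^{\otimes n}$ is a pure state with Pauli expectations $\eps(P)y_P$. So \eqref{eq:low} holds for it too, and \eqref{eq:F} gives $\widetilde M=d^{-1}\sum_E\eps(E)EM_\star E$. Put
\[
a_0(E)=\frac1d\sum_{E_0\in\B}\hat\nu(E_0)\eps(EE_0),\qquad a=\hat\nu1_{\B^c}+a_0 .
\]
Then
\begin{equation}\label{eq:Ydec}
Y=\sum_{E\in\B}\hat\nu(E)\,E(M_\star-\widetilde M)E+\sum_Ea(E)EM_\star E .
\end{equation}
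Taking traces shows $\sum_Ea(E)=0$, so the last sum is $T_a$. Since $r'$ is odd, $\eps\nu=-\nu$, and \eqref{eq:shadow} gives $\widehat{\eps\hat\nu}=-d\eps\hat\nu$. Since $\eps(E)\eps(EE_0)=\eps(E_0)\chi(E,E_0)$, we also have $\widehat{\eps a_0}=d\eps\hat\nu1_\B$. These cancel on $\B$, and Lemma~\ref{lem:kraw} gives
\[
\|\widehat{\eps a}\|_\infty\le de^{-cn}+|\B|,\qquad\|a\|_\infty\le e^{-cn}+|\B|/d,\qquad\|a\|_2\le d/\sqrt{W_{r'}}+|\B| .
\]
Thus $\|T_a\|=o(1)$ with probability at least $1-e^{-n}$. For $E\ne I$ we have $-o(1)\le\hat\nu(E)\le5/9+o(1)$. With \eqref{eq:low} and \eqref{eq:Ydec} this yields
\begin{equation}\label{eq:Y3}
\ev{Y}_z\le5/9+o(1)\qquad\text{for every unit vector }z\perp u_\star .
\end{equation}

Now write $u=\sqrt{1-\theta}\,u_\star+\sqrt\theta\,z$ up to phase, with $z\perp u_\star$ a unit vector. By \eqref{eq:Y2} and \eqref{eq:Y3},
\[
\ev{Y}_\star-\ev{Y}_u\ge\theta\bigl(\ev{Y}_\star-\ev{Y}_z\bigr)-2\sqrt\theta\,m^{-0.4}\ge\frac\theta4-2\sqrt\theta\,m^{-0.4}\ge\frac\theta8-8m^{-0.8}.
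\]
Together with \eqref{eq:Y1} this is (e).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

If $\T(u)=\{\tau\}$, a suitable $u'$ is $\sum_k\sqrt{q^\tau_k}\,v_k$, with $v_k$ a unit vector in the range of $\Pi^\tau_k$. With exact data, take $u'=u_\star$.

Let the maximizing slices, possibly equal, have site sets $S$ and $S'$. Since $|S|=|S'|=N$, the set $S\cap S'$ has as many sites as the complement of $S\cup S'$. Each site of $S\triangle S'$ is measured along a single axis; let $(e_x)$ be the product eigenbasis on these sites. The component of $u$ along $e_x$ is a \emph{square} matrix $Z_x$, whose rows correspond to $S\cap S'$ and whose columns correspond to the unmeasured sites. Define $Z'_x$ from $u'$ in the same way.

Every projector of either slice has the form $\sum_{x\in X}e_xe_x^\dagger\otimes R\otimes I$, and its expectation is $\sum_{x\in X}\tr(RZ_xZ_x^\dagger)$. Take polar decompositions $Z_x=(Z_xZ_x^\dagger)^{1/2}V_x$ with $V_x$ unitary. Let $u_h$ have components
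\[
\bigl((1-h)Z_xZ_x^\dagger+hZ'_xZ_x'^\dagger\bigr)^{1/2}V_x .
\]
This is a continuous path of unit vectors starting at $u$. On the maximizing slices $p^\tau(u_h)=(1-h)p^\tau(u)+hq^\tau$, so $\ell_\tau(u_h)=(1-h)L(u)$. For small $h$ the other slices stay below this value, by continuity. \qed

\subsection{Proof of Theorem~\ref{thm:ties}}

Let $u_\star$ be typical. Suppose that $u$ is a local minimum with $L(u)>0$ and that $\T=\T(u)$ has at most $\kappa$ elements. Put
\[
s=|\Q_\T|\le\kappa m,\qquad\theta=1-|\ev{u,u_\star}|^2,
\]
and choose the phase of $u_\star$ so that $\ev{u,u_\star}\ge0$. We regard $\C^d$ as a real space with inner product $\operatorname{Re}\ev{\cdot,\cdot}$ and write $\tr_\R$ for the real trace. On Hermitian matrices, $\tr_\R=2\tr$.

\subsubsection*{Step 1: a multiplier}

\begin{lemma}\label{lem:mult}
There are $H\in\operatorname{span}_\R\Q_\T$ and a real subspace $U$ of dimension $s$ such that $\|H\|\le2$, $\ev{H}_\star=-L(u)$, $Pu\in U$ for all $P\in\Q_\T$, and $\ev{v,Hv}\ge0$ for all $v\in U^\perp$.
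\end{lemma}

\begin{proof}
Let $\mathcal R$ be the finite set of matrices $\sum_k\pm\Pi^\tau_k$ with $\tau\in\T$. Choose a closed neighbourhood $\mathcal K$ of $u$ in $\Sph$ on which $u$ minimizes $L$ and
\[
L(x)=\max_{R\in\mathcal R}\bigl(\ev{R}_x-\ev{R}_\star\bigr).
\]
The functions $L_\beta(x)=\beta^{-1}\log\sum_R\exp\bigl(\beta(\ev{R}_x-\ev{R}_\star)\bigr)$ converge to $L$ uniformly on $\mathcal K$ as $\beta\to\infty$. Hence minimizers $u_\beta$ of $L_\beta(x)+\|x-u\|^4$ over $\mathcal K$ tend to $u$, and they are interior for large $\beta$.

Let $R_\beta$ be the average of the $R\in\mathcal R$ with weights proportional to the exponentials at $u_\beta$. Choose a real subspace $U_\beta$ of dimension $s$ containing every $Pu_\beta$, $P\in\Q_\T$. A unit vector $v\in U_\beta^\perp$ is tangent at $u_\beta$, since $I\in\Q_\T$. Along its great circle, each $R\in\mathcal R$ has expectation $\cos^2t\,\ev{R}_{u_\beta}+\sin^2t\,\ev{R}_v$. So the second derivative of $L_\beta$ at $t=0$ is $2(\ev{R_\beta}_v-\ev{R_\beta}_{u_\beta})$. That of the penalty is at most $12\|u_\beta-u\|^2$. Minimality gives
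\[
\ev{R_\beta}_v-\ev{R_\beta}_{u_\beta}\ge-6\|u_\beta-u\|^2 .
\]
Pass to a subsequence along which $R_\beta\to R_\infty$ and $U_\beta\to U$. The weights of those $R$ that do not attain the maximum at $u$ tend to zero, so $\ev{R_\infty}_u-\ev{R_\infty}_\star=L(u)$. Then $H=R_\infty-\ev{R_\infty}_uI$ and $U$ have the stated properties.
\end{proof}

Write $H=\sum_{P\in\Q_\T}h_PP$. Then $\|H\|\le\sqrt s\,\|h\|_2=\sqrt{s/d}\,\|H\|_F$. Combined with $\|H\|_F^2\le\|H\|\|H\|_1$, this gives
\begin{equation}\label{eq:flat}
\|H\|_F\le\sqrt{\kappa/m}\,\|H\|_1,\qquad\|H\|\le(\kappa/m)\|H\|_1 .
\end{equation}
Let $H_\pm$ be the positive and negative parts of $H$, and let $\Pi_U$ be the real orthogonal projector onto $U$.

\subsubsection*{Step 2: the negative part is large}

\begin{lemma}\label{lem:neg}
$2dL(u)+\|H\|_1\le4\tr H_-\le4\tr_\R(|H|\Pi_U)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:typ}(b), the matrix $\omega=d^{-1}\sum_{P\in\Q_\T}y_PP$ lies between $I/(2d)$ and $3I/(2d)$. Hence
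\[
-L(u)=\tr(H\omega)\ge\frac{\tr H_+-3\tr H_-}{2d},
\]
which is the first inequality. Next let $v$ lie in the range of $H_-$, and put $v_0=\Pi_Uv$. Since $v-v_0\in U^\perp$ and $H_+v=0$,
\[
0\le\|H_+^{1/2}v_0\|^2-\|H_-^{1/2}(v-v_0)\|^2\le\ev{v_0,|H|v_0}-\tfrac12\ev{v,H_-v}.
\]
Summing over a real orthonormal basis of that range gives the second inequality.
\end{proof}

\subsubsection*{Step 3: the subspace captures little}

\begin{lemma}\label{lem:cap}
$\tr_\R(|H|\Pi_U)\le o(1)\|H\|_1+8s\theta\|H\|$.
\end{lemma}

\begin{proof}
All sums are over $\Q_\T$. Let $\Gamma$ be the real Gram matrix of the vectors $Pu_\star$, and define the real operator
\[
\Lambda x=\sum_P\operatorname{Re}\ev{Pu_\star,x}\,Pu_\star .
\]
The two have the same nonzero eigenvalues. By Lemma~\ref{lem:typ}(c) and (a), $\|\Gamma\|\le Cn$ and $\Delta:=\|\Gamma-I\|_F\le Cn\kappa$.

Since $Pu\in U$, we have $\|\Pi_UPu_\star\|^2\ge\ev{u,u_\star}^2=1-\theta$. Also $\|\Lambda\|_F^2=s+\Delta^2$. Therefore
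\[
\|\Pi_U-\Lambda\|_F^2\le s-2s(1-\theta)+s+\Delta^2=2s\theta+\Delta^2 .
\]
As $|\lambda-\sqrt\lambda|\le|\lambda-1|$ for $\lambda\ge0$, we have $\|\Lambda-\Lambda^{1/2}\|_F\le\Delta$. Thus $\|\Pi_U-\Lambda^{1/2}\|_F^2\le4(s\theta+\Delta^2)$, and
\[
\tr_\R(|H|\Pi_U)=\bigl\||H|^{1/2}\Pi_U\bigr\|_F^2\le2\tr_\R(|H|\Lambda)+8\|H\|(s\theta+\Delta^2).
\]
By \eqref{eq:flat}, $\|H\|\Delta^2\le Cn^2\kappa^3m^{-1}\|H\|_1=o(1)\|H\|_1$.

For the remaining term, conjugation by $P$ only changes signs of the real coefficients $h$. So $\|PHPu_\star\|\le\|\Gamma\|^{1/2}\|h\|_2\le C\sqrt n\,\|H\|_F/m$. Using \eqref{eq:flat} again,
\[
\tr_\R(|H|\Lambda)=\sum_P\ev{Pu_\star,|H|Pu_\star}\le\sum_P\|HPu_\star\|\le C\sqrt n\,\kappa^{3/2}m^{-1/2}\|H\|_1=o(1)\|H\|_1 .\qedhere
\]
\end{proof}

\subsubsection*{Step 4: contradiction}

For large $N$, Lemmas~\ref{lem:neg} and~\ref{lem:cap} give
\[
2dL(u)+\tfrac12\|H\|_1\le32\kappa m\theta\|H\| .
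\]
Since $H\ne0$, this and \eqref{eq:flat} imply $\theta\ge1/(64\kappa^2)\ge m^{-2/3}/64$. Since $\|H\|\le2$, it also implies $L(u)\le32m^{-2/3}\theta$. Lemma~\ref{lem:typ}(e) now gives
\[
\theta\le256m^{-1/15}\theta+64m^{-0.8},
\]
so $\theta\le128m^{-0.8}$ for large $N$. The two bounds on $\theta$ are incompatible for large $N$. \qed

\subsection{Proof of Theorem~\ref{thm:global}}

By Lemma~\ref{lem:typ}(d), a typical truth has $\ev{A-2B}_z\ge1/9-o(1)$ for all unit $z\perp u_\star$. So the theorem is the case $\eta=1/10$ of the following deterministic statement. Its proof uses only $\mu\ge0$ and $\hat\mu\ge0$.

\begin{proposition}\label{prop:det}
Suppose that the matrices \eqref{eq:AB} satisfy $\ev{A-2B}_z\ge\eta>0$ for every unit $z\perp u_\star$. Let $u$ be a stationary point of $f$ with $\|uu^\dagger-M_\star\|_1>16\|\Xi\|/\eta$, and let $v$ be as in Theorem~\ref{thm:global}. Then
\[
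(f\circ\gamma_v)''(0)+(f\circ\gamma_{\mathrm iv})''(0)\le-4\eta .
\]
\end{proposition}

\begin{proof}
Let $(u_\star,z)$ be an orthonormal basis of the plane of $u$ and $u_\star$. Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the Pauli matrices in this basis, extended by zero. Pure states in the plane correspond to unit vectors $x\in\R^3$, and the truth corresponds to $e_3$. Such a state differs from $M_\star$ by $\frac12\delta\cdot\Sigma$, where $\delta=x-e_3$, and this difference has trace norm $|\delta|$. Up to an additive constant,
\[
f=\tfrac12\delta^\top G\delta-\zeta\cdot\delta,\qquad G_{ij}=\frac d2\sum_P\mu(P)\tr(P\Sigma_i)\tr(P\Sigma_j),\qquad\zeta_i=\tr(\Xi\Sigma_i).
\]
Note that $|\zeta|\le2\|\Xi\|$. We claim that
\begin{equation}\label{eq:G}
G_{11}+G_{22}=2\ev{A}_z,\qquad G\succeq\ev{A-B}_z\,I_3 .
\end{equation}
The equality follows from $\tr(P\Sigma_1)^2+\tr(P\Sigma_2)^2=4|\ev{z,Pu_\star}|^2$.

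For the inequality take any $\delta\in\R^3$ and put $X=\delta\cdot\Sigma$. Let $E'$ be the compression of $E\in\Q$ to the plane. A $2\times2$ matrix $K$ satisfies $\tr K^2=(\tr K)^2-2\det K$, and $X$ has determinant $-|\delta|^2$ on the plane. Hence
\[
\tr(XEXE)=(\tr XE)^2+2|\delta|^2\det E'\ge2|\delta|^2\bigl(y_E\ev{E}_z-|\ev{z,Eu_\star}|^2\bigr).
\]
Multiply by $\hat\mu(E)/2\ge0$ and sum over $E$. By \eqref{eq:F}, the left side becomes $\delta^\top G\delta$. Applying \eqref{eq:F} with $a=\hat\mu$ and with $a=\mu$ gives
\[
A=\sum_E\hat\mu(E)y_EE,\qquad B=\sum_E\hat\mu(E)EM_\star E\succeq0 .
\]
So the right side becomes $|\delta|^2\ev{A-B}_z$, and \eqref{eq:G} is proved.

Now let $x$ represent $u$. By hypothesis $\delta\ne0$ and $|\zeta|<\eta|\delta|/8\le\eta/4$. Stationarity on the Bloch sphere means that $G\delta-\zeta=\lambda x$ for some $\lambda\in\R$. Since $\delta\cdot x=|\delta|^2/2$,
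\[
\lambda=\frac{2(\delta^\top G\delta-\zeta\cdot\delta)}{|\delta|^2}\ge2\ev{A-B}_z-\frac\eta4>0 .
\]
The Hessian on the Bloch sphere is $G-\lambda I_3$ restricted to $x^\perp$. Using $x^\top Gx-G_{33}=(x+e_3)\cdot G\delta$, its trace is
\begin{align*}
\tr G-x^\top Gx-2\lambda&=2\ev{A}_z-(3+x_3)\lambda-(x+e_3)\cdot\zeta\\
&\le2\ev{A}_z-2\lambda+\eta/2\\
&\le-2\ev{A-2B}_z+\eta\ \le\ -\eta .
\end{align*}
The curves $\gamma_v$ and $\gamma_{\mathrm iv}$ trace orthogonal great circles of the Bloch sphere at speed $2$. The sum of the two second derivatives is therefore four times this trace.
\end{proof}

\subsection{Proof of Counterexample~\ref{cex}}

Split the sites into two blocks of size $N$. Identify the span of the vectors $e_a^{\otimes N}\otimes e_b^{\otimes N}$, $a,b\in\{0,1\}$, with two logical qubits. With $e_\pm$ the logical $\sigma^x$ eigenvectors, put
\[
\psi_\varphi=\sqrt{2/3}\;e_+\otimes e_++e^{\mathrm i\varphi}\sqrt{1/3}\;e_-\otimes e_-,\qquad\psi=\psi_{\pi/2},\qquad\psi'=\psi_{-\pi/2}.
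\]
Then $|\ev{\psi,\psi'}|^2=1/9$. We first show that, up to phase, exactly two pure states have the data of $\psi$, namely $\psi$ and $\psi'$.

The conditions $\ev{\sigma^z_i\sigma^z_j}=1$ within each block force such a state into the logical space. A string of weight at most $N$ has a nonzero compression to that space only if it flips no site or exactly one whole block. In the first case it acts as a product of logical $\sigma^z$'s. In the second it is the identity on the other block, and acts as $\pm\sigma^x$ or $\pm\sigma^y$ on one logical qubit. As $N\ge2$, each of these operators occurs up to sign. So the data amount to the two logical marginals and $\ev{\sigma^z\otimes\sigma^z}$. The marginals have simple spectrum, so the Schmidt decomposition leaves exactly the states $\psi_\varphi$. Finally, $\ev{\sigma^z\otimes\sigma^z}=\frac{2\sqrt2}3\cos\varphi=0$ selects $\varphi=\pm\pi/2$.

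Let $\mathcal L(u,u_\star)$ be a loss as in the statement, for instance $L$. Put $\mathcal K=\{u\in\Sph:|\ev{u,\psi'}|^2\ge0.99\}$. The function $\mathcal L(\cdot,\psi)$ vanishes at $\psi'$ and is positive on the compact boundary $\partial\mathcal K$. By continuity, for all $u_\star$ in an open neighbourhood $\mathcal O$ of $\psi$,
\[
\mathcal L(\psi',u_\star)<\min_{\partial\mathcal K}\mathcal L(\cdot,u_\star),\qquad\max_{u\in\mathcal K}|\ev{u,u_\star}|^2<\tfrac14 .
\]
A minimizer over $\mathcal K$ is then interior, so it is a local minimum on $\Sph$. The set of $u_\star\in\mathcal O$ for which the minimum value is positive is open. By Proposition~\ref{prop:udp} it has full measure in $\mathcal O$, so it is nonempty. \qed

\end{document}
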